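# Minimax posterior contraction from the Frobenius norm to the operator norm in Bayesian sparse reduced rank regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Goh, Dey and Chen stated posterior consistency for a sparse and low-rank coefficient matrix with $o(n)$ predictors, a fixed number of responses, and finitely many bounded nonzero coefficients. We construct a proper modification of their prior that needs none of these restrictions. Its posterior contracts at the minimax rate, without extra logarithmic factors, simultaneously in all Schatten norms from the Frobenius norm to the operator norm. The prior uses neither the rank nor the sparsity levels, and the prediction bounds hold for every design. A matching lower bound gives a necessary and sufficient growth condition for posterior consistency. After a rank truncation of its draws, the same posterior is minimax in every unitarily invariant norm. In contrast, no penalty depending only on the rank and the numbers of selected predictors and responses makes least squares minimax in the operator norm.

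**Keywords:** Bayesian; Low rank; Minimax rate; Operator norm; Posterior contraction; Sparsity

## 1. Introduction

Studies that relate many responses to many predictors, such as gene expressions to genetic markers, are often analyzed through the model

$$Y=XC+E. \tag{1}$$

Here $Y\in\mathbb R^{n\times q}$, the design $X\in\mathbb R^{n\times p}$ is fixed, and the rows of $E$ are independent $\mathcal N_q(0,\Sigma)$ vectors with $\Sigma$ known and positive definite. In high dimensions one supposes that the true matrix $C^*$ has small rank $r^*$, only $p^*$ nonzero rows, and only $q^*$ nonzero columns. Its estimation error can be measured by the Schatten norm $\|\cdot\|_\alpha$, the $\ell_\alpha$ norm of the singular values. The Frobenius norm ($\alpha=2$) measures total error, whereas the operator norm ($\alpha=\infty$) governs recovery of the rank and the latent directions.

For point estimation, Bunea et al. [5] and She [19] studied Frobenius prediction error under low rank and row sparsity. Ma et al. [15] added column sparsity and obtained nearly optimal rates for $1\le\alpha\le2$, under conditions on the nonzero singular values. Ma and Wu [16] found the minimax rate in every unitarily invariant norm for an identity design without a rank constraint, using an estimator that depends on the norm.

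On the Bayesian side, Goh et al. [12] introduced the Bayesian sparse reduced rank regression (BSRR) prior. Their Theorems 3 and 4 assert strong consistency in the Frobenius norm, without a rate, when $p=o(n)$, $q$ and $p^*$ are bounded, $X$ is well conditioned, and the coefficients are bounded. Bai and Ghosh [2] and Ning et al. [18] allowed $p\gg n$ but did not exploit low rank. Chakraborty et al. [8], working with fractional posteriors, obtained the squared prediction rate $r^*(q+p^*\ln p)/n$. Halverson et al. [13] gave an analogous rate for sketched data. Gao et al. [10] obtained optimal quadratic rates for unbounded signals in structured linear models. These results concern losses tied to the likelihood. Other losses are harder to treat [14], and a general theory for them is listed as an open problem in [17, Section 6.4]. See Xie [20] for a spectral result in the spiked covariance model.

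In this article we show that a single ordinary posterior contracts, for all $2\le\alpha\le\infty$ at once, at the rate given by

$$\varepsilon_{n,\alpha}^2=\frac1n\Big\{(r^*)^{2/\alpha}(p^*+q^*)+p^*\ln\frac{ep}{p^*}+q^*\ln\frac{eq}{q^*}\Big\}, \tag{2}$$

and that this rate is minimax. First, for $\alpha=2$, this separates the rank from the logarithmic factor in [8, 13], exploits response selection, and requires no bound on the signal. Second, for $\alpha>2$, it is to our knowledge the first minimax contraction result in this model. Third, truncated posterior draws extend the rates of [16] to regression with a rank constraint, with one procedure for all norms, ranks and sparsity levels.

Formally, let $1\le r^*\le\min(p^*,q^*)$, $p^*\le p$ and $q^*\le q$. The class $\mathcal C^*=\mathcal C(p^*,q^*,r^*)$ consists of all $p\times q$ matrices satisfying the following conditions.

**A1.** (Reduced rank) The rank is at most $r^*$.

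**A2.** (Row-wise sparsity) At most $p^*$ rows are nonzero.

**A3.** (Column-wise sparsity) At most $q^*$ columns are nonzero.

Section 2 explains why the usual penalties must be changed. Section 3 constructs the prior, Section 4 states the main results, and Section 5 discusses their limits. The longer proofs follow in the Supplementary Material.

## 2. Penalized regression approach

Write $s_1(D)\ge s_2(D)\ge\cdots$ for the singular values of $D$, padded with zeros. Let $D_{[j]}$ be its singular value decomposition truncated after $j$ terms, and let $\|D\|_{(j)}=\|D_{[j]}\|_F$, which is a norm. For $I\subset\{1,\dots,p\}$ and $J\subset\{1,\dots,q\}$, put

$$h_p(t)=t\ln(ep/t),\qquad h_p(0)=0,\qquad H(I,J)=h_p(|I|)+h_q(|J|).$$

Finally, put $m^*=p^*+q^*$ and $L^*=h_p(p^*)+h_q(q^*)$.

The BSRR prior is modeled on criteria of the form

$$\|Y-XC\|_F^2+\mathrm{pen}(\text{rank},\ \text{number of nonzero rows},\ \text{number of nonzero columns}). \tag{3}$$

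No such criterion is optimal in the operator norm.

**Proposition 1.** *Let $n=p=q^2$, and let $X$ and $\Sigma$ be identity matrices. There is $C^*\in\mathcal C(2q,q,q)$ such that, with probability tending to one as $q\to\infty$, every minimizer $\hat C$ of (3), for every real-valued penalty, satisfies $\|\hat C-C^*\|_\infty^2\ge q^{3/2}/5$.*

In this example Theorem 4 below gives squared error of order $q\ln q$. The defect of (3) is that a predictor entering one latent factor costs as much as a predictor entering all of them.

We therefore charge each factor only for the variables used up to that factor. Write $C=AB^\top$, where

$$\omega=(A,B)\in\Omega=\bigcup_{r\ge1}\mathbb R^{p\times r}\times\mathbb R^{q\times r}.$$

Let $S_k(A)$ be the set of rows with a nonzero entry among the first $k$ columns of $A$. Set $S_0(A)=\emptyset$ and $S(A)=S_r(A)$. Let $\lceil t\rceil_2$ be the smallest member of $\{1,2,4,\dots\}$ that is at least $t$. Define

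$$\mathscr P(\omega)=\sum_{k=1}^r\Big\{\big\lceil|S_k(A)|\big\rceil_2+\big\lceil|S_k(B)|\big\rceil_2\Big\}+H\{S(A),S(B)\}. \tag{4}$$

## 3. Bayesian sparse and low-rank regression

Some change to the prior in Theorem 4 of [12] is unavoidable.

**Lemma 2.** *Read as a Lebesgue density, the prior in equation (12) of [12] gives an improper posterior for every data set.*

*Proof.* That density is bounded below by a positive constant. Doubling the first column $\tilde a_1$ of $A$ and halving that of $B$ preserves the likelihood and multiplies volume by $2^{p-q}$. Hence the likelihood integrates over $\{2^i\le\|\tilde a_1\|_2<2^{i+1}\}$ to $2^{i(p-q)}v$, for some $v\in(0,\infty]$. The sum over $i\in\mathbb Z$ is infinite. ∎

We will replace Lebesgue measure by a probability measure. Put $W=\Sigma^{-1/2}$ and $\Theta=\Theta(\omega)=XAB^\top W$. A set subscript selects columns of $X$ or $W$, and rows of $A$ or $B$. Let $P_I=X_IX_I^+$ and $Q_J=W_JW_J^+$, where $+$ denotes the Moore–Penrose inverse.

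Define a Markov kernel $K$ on $\Omega$ as follows. Independently draw nonempty sets $I,J$ with probabilities proportional to $e^{-2h_p(|I|)}$ and $e^{-2h_q(|J|)}$, and an integer $j\ge1$ with probability $2^{-j}$. Then make one of four moves, each with probability $1/4$.

**M1.** (Factor addition) Draw $\xi=2^i$ with probability $2^{-|i|}/3$, $i\in\mathbb Z$, and independent standard Gaussian matrices $G_1\in\mathbb R^{n\times j}$ and $G_2\in\mathbb R^{q\times j}$. Append $j$ columns to each of $A$ and $B$. They equal $\xi X_I^+G_1$ and $W_J^+G_2$ on the rows $I$ and $J$, respectively, and vanish elsewhere. This adds $\xi P_IG_1G_2^\top Q_J$ to $\Theta$.

**M2.** (Predictor selection) Replace $A_I$ by $A_I+X_I^+X_{I^c}A_{I^c}$, and $A_{I^c}$ by zero. This replaces $\Theta$ by $P_I\Theta$ and fixes every column of $A$ already supported in $I$.

**M3.** (Response selection) Do the same with $B,W,J$. This replaces $\Theta$ by $\Theta Q_J$.

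**M4.** (Rank reduction) Let $V\in\mathbb R^{q\times j}$ contain the leading right singular vectors of $\Theta$ with positive singular values, chosen measurably and padded with zero columns. Replace $(A,B)$ by $(AB^\top WV,W^{-1}V)$. This replaces $\Theta$ by $\Theta_{[j]}$. Neither support grows, because the columns of $V$ lie in the range of $WB$.

The set probabilities are complexity weights of the kind used in [7], and the Gaussian laws in M1 are of Zellner's $g$-prior form.

Call a probability measure $\mu$ on $\Omega$ *stable* if $\mu K\le2\mu$. Given such a measure, our prior is

$$\Pi(d\omega)\propto e^{-\mathscr P(\omega)}\mu(d\omega). \tag{5}$$

**Lemma 3.** *For every probability measure $\mu_0$ on $\Omega$, the measure $\mu=\sum_{t\ge0}2^{-t-1}\mu_0K^t$ is stable.*

*Proof.* We have $\mu K=2\mu-\mu_0$. ∎

Thus one starts from any distribution, makes a geometric number of moves, and applies the penalty (4). One may start from the point mass at a zero pair, or from the hierarchical prior (14) of [12] when it is proper. The prior (5) is proper and does not involve $Y$, $p^*$, $q^*$ or $r^*$.

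## 4. Posterior contraction and consistency

Suppose that $Y$ follows (1) with $C=C^*$. Write $\bar\Pi(\cdot)=\mathbb E_{C^*}\Pi(\cdot\mid Y)$ for the expected posterior probability. All of $p,q,p^*,q^*,r^*$ and $C^*$ may depend on $n$. To pass from prediction to estimation, we use the following assumptions with fixed positive constants.

- **I.** The eigenvalues of $\Sigma$ lie in $[\tau_{\min},\tau_{\max}]$.
- **II.** $\kappa_-\sqrt n\|v\|_2\le\|Xv\|_2\le\kappa_+\sqrt n\|v\|_2$ for every $v$ with at most $201p^*+4\ln n$ nonzero entries.

Below, $M$ and $c$ are positive absolute constants, while $M'$ and $c'$ depend only on the constants in I and II. Their values may change between occurrences.

**Theorem 4.** *Let $\mu$ be stable. For every $X$, $\Sigma$, $C^*\in\mathcal C^*$ and $x\ge1$, the following bounds hold together with $\bar\Pi$-probability at least $1-22e^{-x}$:*

$$|S(A)|\le200p^*+2x,\qquad |S(B)|\le200q^*+2x, \tag{6}$$

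$$\|X(C-C^*)W\|_{(j)}^2\le M\{\min(j,r^*)(m^*+x)+L^*\}\quad\text{for all }j\ge1. \tag{7}$$

**Theorem 5.** *Let $\mu$ be stable, and assume I and II. For every $C^*\in\mathcal C^*$ and $1\le x\le2\ln n$, with $\bar\Pi$-probability at least $1-22e^{-x}$,*

$$\|C-C^*\|_\alpha^2\le M'\{\varepsilon_{n,\alpha}^2+(r^*)^{2/\alpha}x/n\}\quad\text{for all }\alpha\in[2,\infty]. \tag{8}$$

*If $\varepsilon_{n,\alpha}\to0$ for some such $\alpha$, then for every sequence of true matrices in $\mathcal C^*$ and every $\varepsilon>0$,*

$$\Pi(\|C-C^*\|_\alpha>\varepsilon\mid Y)\to0\quad\text{almost surely}.$$

For a unitarily invariant norm $N$, let $\nu_N$ be its value at a matrix with $r^*$ singular values equal to one and the rest zero. Let

$$\gamma_N=\max\{N(D):\operatorname{rank}(D)\le r^*,\ \|D\|_F=1\}.$$

These are rank-restricted versions of the two quantities in [16]. For the Schatten norms, $\nu_N=(r^*)^{1/\alpha}$ and $\gamma_N=(r^*)^{(1/\alpha-1/2)_+}$.

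**Theorem 6.** *Under I and II, for every unitarily invariant norm $N$,*

$$\inf_{\hat C}\sup_{C^*\in\mathcal C^*}\mathbb P_{C^*}\Big\{N(\hat C-C^*)\ge c'\,\frac{\nu_N\sqrt{m^*}+\gamma_N\sqrt{L^*}}{\sqrt n}\Big\}\ge c.$$

*If $\alpha\ge2$ and $\varepsilon_{n,\alpha}\not\to0$, then no sequence of priors gives a posterior that is consistent in $\|\cdot\|_\alpha$ along every sequence in $\mathcal C^*$.*

Theorem 4 gives a sufficient condition on the prior and assumes nothing about the design. The last term in (8) is at most $(x/m^*)\varepsilon_{n,\alpha}^2$, so Theorem 5 gives contraction at the rate (2). Theorem 6 shows that neither this rate nor the condition for consistency can be improved. The assumptions of [12] imply I and II for large $n$, and they give $\varepsilon_{n,2}^2=O\{\ln(ep)/n\}$.

To cover the remaining norms, including the nuclear norm, we truncate each draw. Fix $x$, and let $M_1$ be the absolute constant of Lemma 9 below. Given $\omega$, let $\hat r$ be the smallest $k\ge0$ such that

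$$\|\Theta-\Theta_{[k]}\|_{(j)}^2\le M_1\big[j\{|S(A)|+|S(B)|\}+H\{S(A),S(B)\}+x\big]\quad\text{for all }j\ge1. \tag{9}$$

Let $C^\flat$ be the coefficient matrix obtained from M4 with $j=\hat r$, or zero if $\hat r=0$.

**Theorem 7.** *Under the conditions for (8), with $\bar\Pi$-probability at least $1-22e^{-x}$, we have $\operatorname{rank}(C^\flat)\le r^*$ and*

$$N(C^\flat-C^*)\le M'\,\frac{\nu_N\sqrt{m^*+x}+\gamma_N\sqrt{L^*}}{\sqrt n}$$

*simultaneously for all unitarily invariant norms $N$.*

Taking the operator norm shows that, on this event, $C^\flat$ has rank exactly $r^*$ whenever $s_{r^*}^2(C^*)>M'(L^*+x)/n$.

## 5. Discussion

Stability under factor addition, variable selection and rank reduction allows one posterior to be optimal for a whole scale of losses. The results have four limitations. They concern the prior (5), and make no claim about the unmodified hierarchical prior of [12]. The covariance is known, as in the theorems of [12], whereas [8, 18] also treat unknown covariance. We give no polynomial-time sampler. Finally, for $\alpha<2$ we prove optimality only after truncation, and we do not know whether truncation is necessary.

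## Supplementary Material

### S.1. Preliminaries

The proofs compare an unfavorable parameter with its image under a move. Comparisons of this kind appear in Hoffmann et al. [14, Section 4]. The residual bound in Lemma 9 is a posterior analogue of the Dantzig constraint [6], and Lemma 12 uses prior mass ratios over shells as in [11].

Write $\lesssim$ for inequality up to an absolute constant. Fix sets $S^*,T^*$ of sizes $p^*,q^*$ containing the nonzero rows and columns of $C^*$. Put

$$\Theta^*=XC^*W,\qquad\Delta=\Theta-\Theta^*,\qquad\tilde Y=YW=\Theta^*+Z,$$

so that $Z$ is standard Gaussian. The posterior is $\Xi^{-1}e^{F(\omega)}\mu(d\omega)$, where

$$F=\ell-\mathscr P,\qquad\ell(\omega)=\langle\tilde Y,\Theta\rangle-\tfrac12\|\Theta\|_F^2,\qquad\Xi=\int e^F\,d\mu\in(0,\infty).$$

The function $h_p$ is increasing and concave on $[0,p]$, with $h_p(t)\ge t$ and $\binom pt\le e^{h_p(t)}$. Hence $H$ is subadditive under unions, and

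$$\sum_{I\ne\emptyset}e^{-2h_p(|I|)}\le\sum_{t\ge1}e^{-t}<1. \tag{10}$$

In particular, $K$ draws $I$ with probability at least $e^{-2h_p(|I|)}$.

We use standard singular value inequalities [3] and three facts about a standard Gaussian $G$.

- **G1** [4]. If $f$ is 1-Lipschitz, then $\operatorname{var}f(G)\le1$, and each of the events $\pm\{f(G)-\mathbb Ef(G)\}>\sqrt{2t}$ has probability at most $e^{-t}$.
- **G2** [9]. If $G$ is $a\times b$, then $\mathbb E\|G\|_\infty\le\sqrt a+\sqrt b$. With G1, this gives $\mathbb E\|G\|_\infty^2\le3(a+b)$.
- **G3.** If $\mathcal K\subset\mathbb R^d$ is symmetric and convex, and $0<\eta\le1$, then
$$e^{-\|v\|_2^2/2}\eta^d\,\mathbb P(G\in\mathcal K)\le\mathbb P(G\in v+\eta\mathcal K)\le\mathbb P(G\in\eta\mathcal K).$$
The first inequality follows from symmetry and a change of variables. The second is Anderson's inequality [1].

### S.2. Proof of Proposition 1

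Let the first $q$ rows of $C^*$ form $q$ times the identity matrix. Let each of the next $q$ rows, called weak, equal $(q^{1/4},0,\dots,0)$. Let the other rows vanish.

If $\operatorname{rank}(\hat C)<q$, then $\|\hat C-C^*\|_\infty\ge s_q(C^*)\ge q$. Otherwise $\hat C$ has rank $q$, no zero column, and $t\ge q$ nonzero rows. Almost surely, the unique closest matrix to $Y$ with $t$ nonzero rows keeps the $t$ longest rows of $Y$ and has rank $q$. It has the same penalty as $\hat C$, so it equals $\hat C$.

For a row $y$ of $Y$, the variable $(\|y\|_2^2-q)/\sqrt{2q}$ converges in law to $\mathcal N(2^{-1/2},1)$ for a weak row and to $\mathcal N(0,1)$ for a null row. The rows are independent, and $\Phi(-2^{-1/2})>1/5$. Thus, with probability tending to one, at least $q/5$ weak rows have $\|y\|_2^2<q$ and at least $q^2/3$ null rows have $\|y\|_2^2>q$.

If all these weak rows are discarded, the first column of $\hat C-C^*$ has squared norm at least $q^{3/2}/5$. Otherwise all these null rows are kept, and $\|\hat C-C^*\|_\infty^2\ge\|\hat C-C^*\|_F^2/q\ge q^2/3$. ∎

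### S.3. Factor addition

**Lemma 8.** *Let $I,J$ be nonempty, $m=|I|+|J|$, $1\le j\le m$ and $1\le\delta\le R$. Suppose that $D=P_IDQ_J$, $\operatorname{rank}(D)\le j$ and $\|D\|_F\le R$. From any state, the probability that $K$ makes M1 with $(I,J,j)$ and adds to $\Theta$ a matrix within Frobenius distance $\delta$ of $D$ is at least*

$$R^{-1}e^{-2H(I,J)}(c\delta/R)^{jm}.$$

*Proof.* In orthonormal bases of the ranges of $P_I$ and $Q_J$, the increment is $\xi G_1G_2^\top$. Here $G_1,G_2$ are standard Gaussian, with $j$ columns and at most $m$ rows in total. Write $D=UV^\top$, where $\|U\|_F\le R$ and the $j$ columns of $V$ are orthonormal or zero.

With probability at least $(6Rm\sqrt j)^{-1}$, the scale $\xi$ is the power of two in $[R/(m\sqrt j),2R/(m\sqrt j))$. For this value put $G_1^0=U/(\xi\sqrt m)$ and $G_2^0=\sqrt mV$. Both have squared Frobenius norm at most $jm$, and $\xi G_1^0G_2^{0\top}=D$.

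Let $\eta=\delta/(28R)$. By G2 and Markov's inequality, each of the events $\|G_1\|_F\le2\sqrt{jm}$ and $\|G_2\|_\infty\le4\sqrt m$ has probability at least $1/2$. By G3, with probability at least $e^{-jm}\eta^{jm}/4$,

$$\|G_1-G_1^0\|_F\le2\eta\sqrt{jm},\qquad\|G_2-G_2^0\|_\infty\le4\eta\sqrt m.$$

In that case

$$\|\xi G_1G_2^\top-D\|_F\le\xi\big(\|G_1-G_1^0\|_F\|G_2\|_\infty+\|G_1^0\|_F\|G_2-G_2^0\|_\infty\big)\le14\xi\eta m\sqrt j\le\delta.$$

The move and the triple $(I,J,j)$ are chosen with probability at least $2^{-j-2}e^{-2H(I,J)}$. Multiplying the three probabilities proves the claim. ∎

**Lemma 9.** *There is an absolute constant $M_1$ such that, with $\bar\Pi$-probability at least $1-3e^{-x}$,*

$$\|P_I\Delta Q_J\|_{(j)}^2\le M_1\{j(|I|+|J|)+H(I,J)+x\}$$

*for all $j\ge1$ and all nonempty $I\supset S(A)$ and $J\supset S(B)$.*

*Proof.* Define $\Lambda(\omega)=\int e^{F(\omega')-F(\omega)}K(\omega,d\omega')$. For every $Y$, stability gives

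$$\int\Lambda\,d\Pi(\cdot\mid Y)=\Xi^{-1}\int e^F\,d(\mu K)\le2.$$

Thus $\Lambda(\omega)\le e^x$ with posterior probability at least $1-2e^{-x}$.

Fix such an $\omega$ and sets $I,J$ as in the statement. Write $m=|I|+|J|$ and $H=H(I,J)$. It suffices to treat $j\le m$. Put

$$\Gamma=P_I(\tilde Y-\Theta)Q_J,\qquad D=\Gamma_{[j]},\qquad R=\|D\|_F.$$

Suppose that $R\ge8$, and that M1 with $(I,J,j)$ adds a matrix $D'$ with $\|D'-D\|_F\le R/8$. The matrix $D'-D$ has rank at most $2j$, and $\|\Gamma-D\|_{(2j)}\le\sqrt2R$. Therefore $\ell$ increases by

$$\tfrac12R^2+\langle\Gamma-D,D'-D\rangle-\tfrac12\|D'-D\|_F^2\ge\Big(\frac12-\frac{\sqrt2}8-\frac1{128}\Big)R^2\ge\frac{R^2}4.$$

Since $I\supset S(A)$ and $J\supset S(B)$, the penalty increases by at most $2jm+H$. Lemma 8 now gives

$$e^x\ge\Lambda(\omega)\ge R^{-1}(c/8)^{jm}\exp(R^2/4-2jm-3H).$$

As $\ln R\le R^2/8$, we obtain $\|\Gamma\|_{(j)}^2=R^2\lesssim jm+H+x$. This also holds when $R<8$.

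By G1, G2 and (10), with probability at least $1-e^{-x}$,

$$\|P_IZQ_J\|_{(j)}\le\sqrt{2jm}+\sqrt{2(2H+j+x)}$$

for all $I,J,j$. The identity $P_I\Delta Q_J=P_IZQ_J-\Gamma$ completes the proof. ∎

### S.4. Predictor and response selection

**Lemma 10.** *With $\bar\Pi$-probability at least $1-16e^{-x}$,*

$$h_p(|S(A)|)\le15h_p(p^*)+x,\qquad h_q(|S(B)|)\le15h_q(q^*)+x.$$

*Proof.* Let $u=\lceil p^*\rceil_2$. Given $\omega$, let $k_0\in\{0,\dots,r\}$ be the largest index with $|S_{k_0}(A)|\le u$, and put $I(\omega)=S_{k_0}(A)\cup S^*$. Then $|I(\omega)|\le\min(2u,3p^*)$.

Fix a possible value $I$, and let $\phi_I$ be the map M2. If $I(\omega)=I$, then $\phi_I$ fixes the first $k_0$ columns of $A$. For $k>k_0$, the term $\lceil|S_k(A)|\rceil_2$ is at least $2u$ before the move and at most $2u$ after it. Hence

$$\mathscr P(\phi_I\omega)\le\mathscr P(\omega)-h_p(|S(A)|)+h_p(|I|). \tag{11}$$

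Let $P_I^\perp$ be the complementary projection. Because $P_I^\perp\Theta^*=0$,

$$\ell(\omega)-\ell(\phi_I\omega)=\langle Z,P_I^\perp\Theta\rangle-\tfrac12\|P_I^\perp\Theta\|_F^2. \tag{12}$$

For fixed $\omega$, the exponential of (12) has mean one and is independent of $P_I\tilde Y$.

The quantity $\Xi_I=\int e^{F(\phi_I\omega)}\mu(d\omega)$ is a function of $P_I\tilde Y$. By stability,

$$2\Xi\ge\int e^F\,d(\mu K)\ge\tfrac14e^{-2h_p(|I|)}\Xi_I.$$

Let $\mathcal B_I=\{\omega:I(\omega)=I,\ h_p(|S(A)|)>t\}$. From (11) and (12),

$$\mathbb E\Big(\int_{\mathcal B_I}e^F\,d\mu\ \Big|\ P_I\tilde Y\Big)\le e^{h_p(|I|)-t}\,\Xi_I.$$

The last two displays give $\bar\Pi(\mathcal B_I)\le8e^{3h_p(|I|)-t}$. Since $h_p(|I|)\le3h_p(p^*)$, summing with (10) yields

$$\bar\Pi\{h_p(|S(A)|)>t\}\le8e^{15h_p(p^*)-t}.$$

Take $t=15h_p(p^*)+x$. The same argument with M3, conditioning on $\tilde YQ_J$, treats $B$. ∎

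### S.5. The Frobenius bound

Throughout this subsection, $\epsilon^2=r^*m^*+L^*+x$.

**Lemma 11.** *With probability at least $1-e^{-x}$, every $\omega\in\Omega$ satisfies*

$$|\langle Z,\Delta\rangle|\le6\|\Delta\|_F\sqrt{\mathscr P(\omega)+\epsilon^2}.$$

*Proof.* Fix a pattern, meaning $r$ and the nested sets $S_k=S_k(A)$ and $T_k=S_k(B)$. The pattern determines $\mathscr P$. Let $k_0\in\{0,\dots,r\}$ be the largest index with $|S_{k_0}|+|T_{k_0}|\le m^*$. Form a nested sequence $(I_i,J_i)$ by listing, in order:

- the pairs $(S_k,T_k)$ for $1\le k\le k_0$;
- $r^*$ copies of $(S_{k_0}\cup S^*,T_{k_0}\cup T^*)$;
- the pairs $(S_k\cup S^*,T_k\cup T^*)$ for $k>k_0$.

Then $\sum_i(|I_i|+|J_i|)\le2(\mathscr P+\epsilon^2)$.

Every $\Delta$ with this pattern has the form $\sum_i y_iz_i^\top$, where $P_{I_i}y_i=y_i$ and $Q_{J_i}z_i=z_i$. Apply Gram–Schmidt to each sequence, writing zero for a dependent vector. This produces $U=(u_i)$ and $V=(v_i)$ with $\Delta=UU^\top\Delta VV^\top$. By nesting, $u_k$ and $v_k$ lie in the ranges of $P_{I_i}$ and $Q_{J_i}$ whenever $k\le i$. Thus, for $\Delta\ne0$,

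$$\frac{\langle Z,\Delta\rangle^2}{\|\Delta\|_F^2}\le\|U^\top ZV\|_F^2\le\sum_i\sum_{k\le i}\{(u_i^\top Zv_k)^2+(u_k^\top Zv_i)^2\}\le2\sum_i\|P_{I_i}ZQ_{J_i}\|_\infty^2.$$

The supremum of $|\langle Z,\Delta\rangle|/\|\Delta\|_F$ over the pattern is 1-Lipschitz in $Z$. By G1 and G2, except with probability $e^{-3\mathscr P-x}$, it is at most

$$\sqrt{12(\mathscr P+\epsilon^2)}+\sqrt{2(3\mathscr P+x)}\le6\sqrt{\mathscr P+\epsilon^2}.$$

It remains to sum $e^{-3\mathscr P}$ over patterns. Since $3\lceil t\rceil_2\ge t+2$, the factor contributed by $A$ is at most

$$e^{-2r}e^{-2h_p(|S_r|)}\prod_{k=1}^re^{-|S_k|}.$$

Given $S_{k+1}$, there are $2^{|S_{k+1}|}$ choices of $S_k$. Summing successively over $S_1,\dots,S_r$ and using (10) gives at most $2e^{-2r}$. The same bound holds for $B$, and $\sum_{r\ge1}4e^{-4r}<1$. ∎

**Lemma 12.** *We have $\bar\Pi(\|\Delta\|_F>M\epsilon)\le3e^{-x}$.*

*Proof.* Let $\mathcal G=\{\omega:\|\Delta\|_F\le2\epsilon,\ \mathscr P(\omega)\le2\epsilon^2\}$. Fix $\rho\ge\epsilon$, and start from any state with $\|\Delta\|_F\le\rho$. Truncation to rank $r^*$ at most doubles the Frobenius distance to $\Theta^*$. Consider the following five moves.

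1. Make M2 with $I=S^*$.
2. Make M3 with $J=T^*$. The distance to $\Theta^*$ is still at most $\rho$.
3. Make M4 with $j=r^*$. The distance is at most $2\rho$.
4. Make M1 with $(S^*,T^*,2r^*)$ and arrive within $\epsilon$ of $\Theta^*$. Lemma 8 applies with $R=2\rho$ and $\delta=\epsilon$.
5. Make M4 with $j=r^*$.

The final state has distance at most $2\epsilon$ and penalty at most $2r^*m^*+L^*$, so it lies in $\mathcal G$. This sequence has probability at least $\exp\{-M\epsilon^2\ln(e\rho/\epsilon)\}$. Since $\mu K^5\le32\mu$,

$$\mu(\|\Delta\|_F\le\rho)\le32\exp\{M\epsilon^2\ln(e\rho/\epsilon)\}\,\mu(\mathcal G). \tag{13}$$

In particular, $\mu(\mathcal G)>0$. The factor in (13) does not depend on the size of $C^*$.

Let $\ell^*$ be the value of $\ell$ at $\Theta^*$, so that $\ell-\ell^*=\langle Z,\Delta\rangle-\|\Delta\|_F^2/2$. Let $\bar\Delta$ be the $\mu$-average of $\Delta$ over $\mathcal G$. Since $\|\bar\Delta\|_F\le2\epsilon$, we have $\langle Z,\bar\Delta\rangle\ge-3\epsilon^2$ with probability at least $1-e^{-x}$. Jensen's inequality then gives

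$$e^{-\ell^*}\Xi\ge e^{-7\epsilon^2}\mu(\mathcal G). \tag{14}$$

Let $\mathcal E$ be the event on which (14) and Lemma 11 hold. Its complement has probability at most $2e^{-x}$.

Put $\eta=1/1152$, suppose that $\eta\rho^2\ge\epsilon^2$, and fix $\omega$ with $\rho<\|\Delta\|_F\le2\rho$. If $\mathscr P(\omega)\le\eta\rho^2$, Lemma 11 gives $\ell-\ell^*\le-\rho^2/4$ on $\mathcal E$. If $\mathscr P(\omega)>\eta\rho^2$, we use $\mathbb Ee^{\ell-\ell^*}=1$. In both cases,

$$\mathbb E\big(1_{\mathcal E}\,e^{F(\omega)-\ell^*}\big)\le e^{-\eta\rho^2}.$$

Integrating over the shell and using (13) and (14), we obtain

$$\mathbb E\{1_{\mathcal E}\,\Pi(\rho<\|\Delta\|_F\le2\rho\mid Y)\}\le\exp\{M\epsilon^2\ln(e\rho/\epsilon)-\eta\rho^2\}.$$

Take $\rho=2^iM_0\epsilon$ for $i\ge0$. For a sufficiently large absolute constant $M_0$, the right side is at most $\exp(-2\cdot4^i\epsilon^2)$. These bounds sum to at most $e^{-x}$. ∎

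### S.6. Proofs of Theorems 4, 5 and 7

We work on the intersection of the events in Lemmas 9, 10 and 12. Its $\bar\Pi$-probability is at least $1-22e^{-x}$.

*Proof of Theorem 4.* Let $t=|S(A)|$. By Lemma 10, either $t\le h_p(t)\le2x$ or $h_p(t)\le30h_p(p^*)$. If $v=t/p^*\ge1$, then

$$\frac{h_p(t)}{h_p(p^*)}=\frac{v\ln(ep/t)}{\ln(ep/t)+\ln v}\ge\frac v{1+\ln v},$$

which exceeds 30 when $v\ge200$. The same argument applies to $B$, proving (6).

Now take $I=S(A)\cup S^*$ and $J=S(B)\cup T^*$. Then

$$\Delta=P_I\Delta Q_J,\qquad|I|+|J|\le201m^*+4x,\qquad H(I,J)\le16L^*+2x. \tag{15}$$

Lemma 9 gives (7) for $j\le r^*$, and Lemma 12 gives it for $j>r^*$. ∎

*Proof of Theorem 5.* The matrix $D=C-C^*$ has at most $201p^*+4\ln n$ nonzero rows. By I and II,

$$s_i(XDW)\ge\kappa_-\sqrt{n/\tau_{\max}}\;s_i(D)\quad\text{for all }i. \tag{16}$$

Hence $\|D\|_{(j)}^2\le\min(j,r^*)a+b$, where $a=M'(m^*+x)/n$ and $b=M'L^*/n$. Write $s_i(D)=\min\{s_i(D),\sqrt a\}+y_i$. Taking $j$ to be the number of singular values above $\sqrt a$ gives

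$$\sum_iy_i^2\le\sum_i\{s_i^2(D)-a\}_+\le b. \tag{17}$$

The squared $\ell_\alpha$ norm of the sequence $\min\{s_i(D),\sqrt a\}$ is at most

$$a^{1-2/\alpha}(r^*a+b)^{2/\alpha}\le(r^*)^{2/\alpha}a+\max(a,b).$$

Therefore $\|D\|_\alpha^2\le4\{(r^*)^{2/\alpha}a+b\}$, which proves (8).

For consistency, take $x=2\ln n$. Since $(r^*)^{4/\alpha}\le(r^*)^{2/\alpha}m^*\le n\varepsilon_{n,\alpha}^2$, the right side of (8) tends to zero. Thus $\bar\Pi(\|C-C^*\|_\alpha>\varepsilon)\le22n^{-2}$ for large $n$. The posterior probabilities have summable expectations, so they tend to zero almost surely. ∎

*Proof of Theorem 7.* Put $S=S(A)$ and $T=S(B)$. If either is empty, then $\hat r=0$. Otherwise, $P_S\Theta^*Q_T$ has rank at most $r^*$, and Weyl's inequality gives

$$\|\Theta-\Theta_{[r^*]}\|_{(j)}\le\|\Theta-P_S\Theta^*Q_T\|_{(j)}=\|P_S\Delta Q_T\|_{(j)}.$$

By Lemma 9, condition (9) holds with $k=r^*$. Hence $\hat r\le r^*$.

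The matrix $D=C^\flat-C^*$ therefore has rank at most $2r^*$, and its nonzero rows lie in $S\cup S^*$. Combining (7), (9), (15) and (16) gives $\|D\|_{(j)}^2\le ja+b$, with $a,b$ as above and a larger $M'$. Thus (17) holds again. Splitting the nonzero singular values into two groups of size at most $r^*$ gives $N(D)\le2(\nu_N\sqrt a+\gamma_N\sqrt b)$. ∎

### S.7. Proof of Theorem 6

As in [16], we treat the known-support term and the support-selection term separately. Put $\bar\kappa=n\kappa_+^2/\tau_{\min}$, so that $\|XCW\|_F^2\le\bar\kappa\|C\|_F^2$ on $\mathcal C^*$.

Let $\varpi$ be a probability measure on $\mathcal C^*$, and let $\beta=\sup_D\varpi\{C:N(C-D)<t\}$. Since $\mathbb E_0(d\mathbb P_C/d\mathbb P_0)^2=\exp\|XCW\|_F^2$, the Cauchy–Schwarz inequality under $\varpi\otimes\mathbb P_0$ gives

$$\int\mathbb P_C\{N(\hat C-C)<t\}\,\varpi(dC)\le\Big\{\beta\int e^{\bar\kappa\|C\|_F^2}\,\varpi(dC)\Big\}^{1/2}. \tag{18}$$

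Let $g$ be the symmetric gauge of $N$, restricted to $\mathbb R^{r^*}$.

*The term $\nu_N\sqrt{p^*}$.* Let $C$ vanish outside a fixed $p^*\times r^*$ block, on which it equals $\delta G$ with $G$ standard Gaussian. Put $d=p^*r^*$. Averaging over permutations shows that $g(y)\ge\nu_N\|y\|_1/r^*$. Passing to a submatrix cannot increase singular values, so

$$N(C-D)\ge\nu_N\|\delta G-D_0\|_1/r^*,$$

where $D_0$ is the corresponding block of $D$.

From $\|G\|_F^2\le\|G\|_1\|G\|_\infty$, $\mathbb E\|G\|_F\ge\sqrt{2d/\pi}$ and G2,

$$\mathbb E\|G\|_1\ge\frac{(\mathbb E\|G\|_F)^2}{\mathbb E\|G\|_\infty}\ge\frac{r^*\sqrt{p^*}}\pi.$$

The nuclear norm is $\sqrt{r^*}$-Lipschitz on this block. For $t=\delta\nu_N\sqrt{p^*}/(2\pi)$, G3 and G1 therefore give $\beta\le e^{-d/80}$. Choose $\bar\kappa\delta^2=1/320$. The integral on the right of (18) is $(1-1/160)^{-d/2}\le e^{d/160}$, so (18) is at most $e^{-1/320}$.

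*The term $\gamma_N\sqrt{h_p(p^*)}$.* Put $b=\lfloor p/p^*\rfloor$. If $b<16$, then $h_p(p^*)\le4p^*$. Since $\gamma_N\le\nu_N$, the preceding bound suffices. Assume that $b\ge16$.

Choose a nonnegative unit vector $z$ with $g(z)=\gamma_N$. A subgradient of $g$ at $z$ has Euclidean norm at most $\gamma_N$ and inner product $\gamma_N$ with $z$. It must equal $\gamma_Nz$, so $g(y)\ge\gamma_N\langle z,y\rangle$ for all $y$.

Since $\sum_i\lfloor2p^*z_i^2\rfloor\ge2p^*-r^*\ge p^*$, there are integers $0\le k_i\le2p^*z_i^2$ with sum $p^*$. Take $p^*$ disjoint groups of $b$ rows, and assign $k_i$ groups to column $i$. In each group independently, choose a uniform row and put $\delta$ in the assigned column. Set all other entries to zero. This defines $\varpi$ on $\mathcal C^*$.

Suppose that two such matrices differ in $d_i\le k_i$ groups of column $i$. Their difference has orthogonal columns of lengths $\delta\sqrt{2d_i}$, and hence

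$$N(C-C')\ge\gamma_N\delta\sum_iz_i\sqrt{2d_i}\ge\frac{\gamma_N\delta}{\sqrt{p^*}}\sum_id_i.$$

Take $t=\gamma_N\delta\sqrt{p^*}/4$. Any two of these matrices in an open ball of radius $t$ agree in more than $p^*/2$ groups. Thus $\beta\le2^{p^*}b^{-p^*/2}\le b^{-p^*/4}$. With $\bar\kappa\delta^2=(\ln b)/8$, the bound (18) is at most $b^{-p^*/16}\le16^{-1/16}$. Moreover, $p^*\ln b\ge h_p(p^*)/2$.

Interchanging rows and columns gives the terms $\nu_N\sqrt{q^*}$ and $\gamma_N\sqrt{h_q(q^*)}$. The largest of the four terms is at least a quarter of $\nu_N\sqrt{m^*}+\gamma_N\sqrt{L^*}$, which proves the lower bound.

Finally, suppose that a posterior is consistent in probability along every sequence in $\mathcal C^*$. It is then uniformly consistent over $\mathcal C^*$. Fix $\varepsilon>0$. In a fixed dense sequence of matrices, let $\hat C$ be the first whose $2\varepsilon$-ball has posterior mass above $1/2$, or zero if there is none. Then $\|\hat C-C^*\|_\alpha\le3\varepsilon$ with probability tending to one uniformly. The lower bound forces $\limsup_n c'\varepsilon_{n,\alpha}\le3\varepsilon$. As $\varepsilon$ is arbitrary, $\varepsilon_{n,\alpha}\to0$. ∎
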